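# Sharp Stability of Manifold-approximated Kernel Alignment over All Neighborhood Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold-approximated Kernel Alignment (MKA) compares two representations through weighted $k$-nearest-neighbor graphs. Islam, Liu and Sarkar proved that its score moves by $\mathcal O(\log k/k)$ when $k$ is replaced by $k+1$. However, accumulating this estimate gives no information even when $k$ is doubled. In this work, we determine the largest possible change of the score between any two neighborhood sizes $3\le k<\ell$, up to absolute constants. Doubling $k$ changes the score by $\Theta(1/\sqrt{\log k})$ in the worst case. We also find the exact limit: as $k\to\infty$, uniformly in $\ell$, the worst-case change is
$$\tanh\left(\frac{\ln(\ell/k)\,\ln\log_2k}{2\ln k}\right)+o(1).$$
Thus, MKA is uniformly stable over all datasets precisely when $\ell=k^{1+o(1/\log\log k)}$. For samples from a compact manifold, we prove that the score converges to one explicit constant, uniformly from any diverging neighborhood size up to the whole sample.

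## 1 Introduction

Kernel alignment measures how similarly two representations arrange the same samples. Its standard form, centered kernel alignment (CKA) (Cortes et al., 2010; Kornblith et al., 2019), uses every pair of samples. Local variants keep only the $k$ nearest neighbors of each sample, so their conclusions may depend on $k$.

Islam et al. (2026) designed MKA to reduce this dependence. They prescribe the mass of every kernel row and prove that a step from $k$ to $k+1$ changes the score by $\mathcal O(\log k/k)$. Their experiments show stability over much longer ranges, and they list the absence of a guarantee for such ranges as a limitation. Indeed, the sum of their bounds from $k$ to $\ell$ tends to zero only if $\ell-k=o(k/\log k)$. At $\ell=2k$ it has order $\log^2k$, although the score is a cosine.

We resolve this question with three results.

1. We give matching upper and lower bounds on the worst-case change for every pair $3\le k<\ell$ (Theorem 4.1). The upper bound requires only that the kernels be defined.
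2. We compute the worst-case change up to a vanishing error (Theorem 4.2). The guaranteed range grows from $\ell=k+o(k/\log k)$ to $\ell=k^{1+o(1/\log\log k)}$, and no larger range is possible.
3. For samples from a manifold, we prove stability over the entire range $k_n\le k\le n-1$, for any $k_n\to\infty$ (Theorem 4.4).

Section 2 discusses earlier work, and Section 3 recalls MKA and its known guarantee. Section 4 states and interprets our results. Section 5 concludes, and the proofs are in the Appendix.

## 2 Related Works

Nearest-neighbor comparisons of representations gained prominence with the mutual-neighbor scores of Huh et al. (2024). Koepke et al. (2026) then showed empirically that neighbor overlap depends strongly on $k$ and on the sample size. More recently, Shi et al. (2026) related this dependence to crossings of the neighborhood boundary. They conjectured that, for fixed $k$, the overlap of two smooth embeddings tends to one exactly when they agree up to local rescaling. Theorem 4.4 exhibits the same dichotomy for MKA with growing $k$; it does not address their conjecture.

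The MKA weights come from UMAP (McInnes et al., 2018), and related bandwidth rules have been studied in manifold learning. Vladymyrov and Carreira-Perpiñán (2013) bounded the bandwidths of entropic affinities. Cheng and Wu (2020) and Murray and Pickarski (2024) obtained large-sample limits for nearest-neighbor and perplexity-based bandwidths, respectively. Our manifold result uses the localization argument common in this literature, with the added requirement of uniformity in $k$.

Another related topic is the distortion of angles. The generalized Wielandt inequality (see Lin and Sinnamon, 2012) treats two vectors transformed by the same linear map. Cohen and Fausti (2023) bound total variation sharply by a hyperbolic tangent of Hilbert's projective distance. We need an inequality of this type for two nonnegative vectors reweighted in different ways, and we prove it in Lemma A.6.

To our knowledge, the one-step estimate of Islam et al. (2026) is the best previous stability result for MKA. We use two observations from its proof: the last weight in a row is small, and all retained weights in a row move in the same direction. Our analysis compares the two neighborhood sizes directly and measures the change of each row relative to its Euclidean norm.

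## 3 Manifold-approximated Kernel Alignment (MKA)

Let $X=(x_1,\dots,x_n)$ be a representation and let $3\le k\le n-1$. For each $i$, order the other samples by their distance to $x_i$, breaking ties by a rule independent of $k$. Let $\rho_i$ be the smallest of these distances. The kernel is
$$
K^{(k)}_{ij}=\begin{cases}1,& j=i,\\ \exp\big(-(d(x_i,x_j)-\rho_i)/\sigma_{i,k}\big),& x_j\in \mathrm{kNN}(x_i,k),\\ 0,&\text{otherwise,}\end{cases}\tag{1}
$$
where $\sigma_{i,k}>0$ makes the row sum equal to $D_k=1+\log_2k$.

This bandwidth exists, and is unique, exactly when fewer than $\log_2k$ other samples lie at distance $\rho_i$. We call $X$ *admissible at $k$* if this holds in every row. It is then admissible at all larger sizes, and unique nearest neighbors always suffice.

Let $L^{(k)}$ be the kernel of a second representation $Y$, and let $H=I-\frac1n\mathbf 1\mathbf 1^\top$. Norms and inner products without subscripts are Euclidean or Frobenius, and $\cos(a,b)=\langle a,b\rangle/(\|a\|\|b\|)$. The score is
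$$
\mathrm{MKA}_k=\cos(K^{(k)}H,L^{(k)}H)=\frac{\langle K^{(k)},L^{(k)}\rangle-D_k^2}{\sqrt{(\|K^{(k)}\|^2-D_k^2)(\|L^{(k)}\|^2-D_k^2)}}.\tag{2}
$$
Because the diagonals equal one, the score lies in $[0,1]$ whenever $D_k^2\le n$.

**Theorem 3.1** (Islam et al., 2026, Corollary 4.9). *If $D_{k+1}^2\le(1-\eta)n$ for some $\eta\in(0,1)$, then $|\mathrm{MKA}_{k+1}-\mathrm{MKA}_k|=\mathcal O_\eta(\log k/k)$.*

## 4 Stability of MKA

For integers $3\le k<\ell$, define the worst-case change
$$
\Omega(k,\ell)=\sup\big|\mathrm{MKA}_\ell-\mathrm{MKA}_k\big|,
$$
where the supremum is over all $n>\ell$ and all pairs of Euclidean representations admissible at $k$. Our upper bounds hold for every other distance function as well. Throughout, we write
$$
m=\log_2k,\qquad u=\log_2(\ell/k),\qquad h=\ell-k,
$$
$$
T_1=\frac{m\min\{\sqrt h,m\}}{k},\qquad T_2=\frac{\min\{u,\sqrt u\}}{\sqrt m},\qquad \lambda=\frac{u\ln m}{m}.
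$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute positive constants.

**Theorem 4.1** (Sharp stability for every pair of sizes). *For all integers $3\le k<\ell$,*
$$
\Omega(k,\ell)\asymp\min\{1,\ T_1+T_2+\lambda\}.
$$

**Theorem 4.2** (Exact limit of the worst-case change).
$$
\lim_{k\to\infty}\ \sup_{\ell>k}\ \big|\Omega(k,\ell)-\tanh(\lambda/2)\big|=0.
$$

**Corollary 4.3** (Range of stability). *We have*
$$
\Omega(k,k+1)\asymp\frac{\log k}{k},\qquad \Omega(k,2k)\asymp\frac1{\sqrt{\log k}}.
$$
*Let $k\to\infty$ with $\ell=\ell(k)>k$. Then $\Omega(k,\ell)\to0$ if and only if $\log(\ell/k)=o(\log k/\log\log k)$. Moreover, $\Omega(k,\ell)\to1$ if and only if $\log(\ell/k)\log\log k/\log k\to\infty$.*

The corollary follows by substitution. Theorem 4.1 contains Theorem 3.1, removes its parameter $\eta$, and shows that the one-step rate is optimal. Since $T_1$, $T_2$ and $\lambda$ are nondecreasing in $\ell$, the upper bound controls the score on the whole interval $[k,\ell]$. For example, the score varies by $o(1)$ between $k$ and $k\exp((\ln k)^{0.99})$, uniformly over all datasets. In contrast, for any fixed $\varepsilon>0$, it can change by $1-o(1)$ between $k$ and $k^{1+\varepsilon}$.

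### 4.1 Interpretation of the Bounds

The three terms describe different effects. The term $T_1$ comes from the added neighbors, whose small weights can meet large weights in the other representation. The term $T_2$ comes from rows whose bandwidth grows, so that the extra mass $u$ can fall on a few old neighbors. The term $\lambda$ comes from rows whose bandwidth shrinks. In such a row, weights near $1/m$ can carry a fixed share of the Euclidean norm and be multiplied by about $e^{-\lambda}$.

For large $k$, Theorem 4.1 therefore has six regimes.

| Range | Order of $\Omega(k,\ell)$ |
|---|---|
| $1\le h\le m^2$ | $m\sqrt h/k$ |
| $m^2\le h\le m^{5/2}$ | $m^2/k$ |
| $m^{5/2}\le h\le k$ | $h/(k\sqrt m)$ |
| $1\le u\le m/\ln^2m$ | $\sqrt{u/m}$ |
| $m/\ln^2m\le u\le m/\ln m$ | $u\ln m/m$ |
| $u\ge m/\ln m$ | $1$ |

### 4.2 Samples from a Manifold

Our extremal examples are high-dimensional. We now show that the restriction on $\ell$ disappears for large samples from a fixed manifold.

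Let $\mathcal M$ be a compact $C^1$ manifold of dimension $d\ge1$, possibly with boundary. Draw $z_1,\dots,z_n$ independently from a law with a continuous positive density. Set $x_i=\varphi(z_i)$ and $y_i=\psi(z_i)$, where $\varphi$ and $\psi$ are $C^1$ embeddings into Euclidean spaces. Assume that nearest neighbors are almost surely unique.

If $J$ is the Jacobian of $\varphi$ at $z$ in a chart, put $|v|_\varphi=\|Jv\|/\det(J^\top J)^{1/(2d)}$. Define $|v|_\psi$ in the same way, and let
$$
\gamma(z)=\frac{\int_{\mathbb R^d}e^{-|v|_\varphi-|v|_\psi}\,dv}{\int_{\mathbb R^d}e^{-2\|v\|}\,dv}.
$$
A change of chart composes both norms with the same volume-preserving linear map, so $\gamma$ is well defined.

**Theorem 4.4** (Full-range stability on manifolds). *For every sequence $k_n\to\infty$ with $3\le k_n\le n-1$,*
$$
\max_{k_n\le k\le n-1}\big|\mathrm{MKA}_k-\mathbb E\,\gamma(z_1)\big|\longrightarrow0\qquad\text{in probability.}
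$$

By Cauchy–Schwarz, $\gamma\le1$, with equality exactly when the two norms agree. Hence the limit is one if and only if $\psi\circ\varphi^{-1}$ is conformal. This always holds for curves. In particular, random samples from the planar Swiss roll and the standard S-curve have a score tending to one over the whole range. This is the pair of shapes for which Islam et al. (2026) observed wide-range stability.

## 5 Discussion and Conclusions

We determined how far the MKA score can move between any two neighborhood sizes. On arbitrary data, the score is asymptotically insensitive to every constant factor in $k$, and the transition to instability follows the curve $\tanh(\lambda/2)$. On a fixed manifold, all diverging neighborhood sizes estimate the same measure of conformal agreement.

The results have some limitations. We did not optimize the constants in Theorem 4.1, and the error in our proof of Theorem 4.2 decays slowly. They therefore describe scaling and do not give tight numerical guarantees at sizes such as $k=100$. The lower bounds allow the dimension to grow with $n$, and Theorem 4.4 has no rate. The worst case in a fixed dimension, and the corresponding law for other row masses, remain open.

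# Appendix

Appendices A.1 and A.2 prove the upper and lower bounds of Theorem 4.1. Appendix A.3 proves Theorem 4.2, and Appendix A.4 proves Theorem 4.4.

## A Proofs

Fix a row $i$. Its *gaps* $0=\Delta_1\le\Delta_2\le\cdots$ are the ordered neighbor distances minus $\rho_i$. Let $a$ and $b$ denote this row at sizes $k$ and $\ell$, indexed by rank, with rank $0$ for the diagonal. Both are nonincreasing, and $a_0=a_1=b_0=b_1=1$. With $t=\sigma_{i,k}/\sigma_{i,\ell}$,
$$
\sum_{r=1}^ka_r=m,\qquad\sum_{r=1}^\ell b_r=m+u,\qquad b_r=a_r^t\quad(r\le k).
$$
Write $b=a+w+g$, where $w$ is supported on ranks at most $k$ and $g$ on ranks $k+1,\dots,\ell$. From $\ln(1+x)\le\min\{x,\sqrt x\}$ and $k\ge3$, we also have
$$
u\le\frac{h}{k\ln2},\qquad u\le\sqrt h.\tag{3}
$$

### A.1 The Upper Bound

**Lemma A.1** (Effect of centering). *For $3\le k\le n-1$, we have $\|K^{(k)}\|^2\ge2n$ and $\|K^{(k)}H\|\ge\|K^{(k)}\|/4$.*

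*Proof.* Each row has two entries equal to one, which gives the first claim. The function $(1+\log_2x)^2/(x+1)$ is below $1.85$ at $x=3,4,5,6$. It decreases for $x\ge6$, because $2(1+1/x)/\ln2<1+\log_2x$ there. Thus $D_k^2\le\frac{15}8n\le\frac{15}{16}\|K^{(k)}\|^2$. Now use $\|K^{(k)}H\|^2=\|K^{(k)}\|^2-D_k^2$. ∎

**Lemma A.2** (The bandwidth shrinks slowly). *In every row,*
$$
t\le1+c_k\frac um,\qquad\text{where}\quad c_k=\frac{k}{k-m}\cdot\frac{m}{\log_2\frac{k-1}{m-1}}.
$$
*Here $c_k\to1$, and in particular $c_k\lesssim1$.*

*Proof.* We may assume $t>1$. Put $x=a_k\le(m-1)/(k-1)<1$. The function $y-y^t$ is concave and vanishes at $1$. For $y\in[x,1]$, it therefore satisfies
$$
y-y^t\ge\frac{1-y}{1-x}(x-x^t)\ge(1-y)(x-x^t).
$$
Sum this over $y=a_1,\dots,a_k$. Each new weight is at most $b_k=x^t$, so
$$
(k-m)(x-x^t)\le\sum_{r=1}^k(a_r-b_r)=\|g\|_1-u\le hx^t.
$$
By Bernoulli's inequality,
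$$
x^{1-t}\le1+\frac h{k-m}\le\Big(1+\frac hk\Big)^{k/(k-m)}.
$$
Taking logarithms gives $(t-1)\log_2(1/x)\le uk/(k-m)$, and the bound on $x$ finishes the proof. ∎

**Lemma A.3** (Relative change of a row). *Suppose that $u\le m$.*

1. *If $t\le1$, then $\|w\|\le3T_2\|a\|$.*
2. *If $t>1$, then $\|w\|\lesssim\lambda\|a\|$.*
3. *We have $\|g\|^2\le4m^2/k$ and $\|b\|\lesssim\|a\|$. Moreover, $\langle g,v\rangle\lesssim T_1\|v\|$ for every $v\ge0$ with $\|v\|_1\le3m$ and $\|v\|\ge1$.*

*Proof.* (1) Let $\bar b=a+w$ and $S=\sum_{r=0}^kb_r$. Then $w\ge0$ and $D_k\le S\le D_k+u\le2D_k$. Both $b_r$ and $a_r/b_r=a_r^{1-t}$ are nonincreasing on $0\le r\le k$. Chebyshev's sum inequality with the weights $b_r/S$ gives
$$
\langle a,\bar b\rangle\ge\frac{D_k}S\|\bar b\|^2.
$$
By Cauchy–Schwarz, $\|\bar b\|\le2\|a\|$. Since $0\le w\le\bar b$,
$$
\|w\|^2\le\langle w,\bar b\rangle\le\Big(1-\frac{D_k}S\Big)\|\bar b\|^2\le\frac{4u}m\|a\|^2.\tag{4}
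$$

To obtain a bound linear in $u$, let $s\in[t,1]$ and define, for $0\le r\le k$,
$$
v_r=a_r^s,\qquad z_r=v_r\ln(1/v_r),\qquad Z=\sum_rz_r.
$$
We have $v_r(1-v_r)\le z_r\le1$. Hence $m\le\sum_rv_r\le\|v\|^2+Z$ and $\|z\|^2\le\min\{Z^2,Z\}$. As $\|v\|\le\|\bar b\|\le2\|a\|$, it follows that
$$
m\|z\|^2\le(\|v\|^2+1)Z^2\le5\|a\|^2Z^2.
$$
Since $dv/ds=-z/s$,
$$
\|w\|\le\int_t^1\|z\|\frac{ds}s\le\sqrt{\frac5m}\,\|a\|\int_t^1Z\frac{ds}s=\sqrt{\frac5m}\,\|a\|(S-D_k)\le\frac{3u}{\sqrt m}\|a\|.
$$
Together with (4), this proves part 1.

(2) For $r\le k$, we have $|w_r|\le(t-1)a_r\ln(1/a_r)$. In the sum $\sum_{r\le k}a_r^2\ln^2(1/a_r)$, the entries with $a_r\ge m^{-2}$ contribute at most $4\|a\|^2\ln^2m$. Every other entry satisfies $a_r\ln^2(1/a_r)\le3\sqrt{a_r}\le3/m$, so these entries contribute at most $3$ in total. Since $\ln m\ge\ln\log_23>0$, we get $\|w\|\lesssim(t-1)\|a\|\ln m$. Lemma A.2 now gives part 2.

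(3) Monotonicity of $b$ gives $\|g\|_\infty\le2m/k$, and $\|g\|_1\le2m$. Thus $\|g\|^2\le4m^2/k\lesssim1$. In both cases above $\|a+w\|\le2\|a\|$, so $\|b\|\lesssim\|a\|$. Finally, $g$ has $h$ nonzero entries, whence
$$
\langle g,v\rangle\le\min\Big\{\frac{6m^2}k,\ \frac{2m\sqrt h}k\|v\|\Big\}\lesssim T_1\|v\|.\qquad∎
$$

*Proof of the upper bound in Theorem 4.1.* Put $T=T_1+T_2+\lambda$. We always have $\Omega\le2$, and $u>m$ implies $T_2>1$. It therefore suffices to prove $\Omega\lesssim T$ when $u\le m$. In this case, every row has mass at most $1+2m\le3m$.

Let $b=a+w+g$ and $b'=a'+w'+g'$ be corresponding rows for $X$ and $Y$, now indexed by sample. Lemma A.3 gives
$$
|\langle b,b'\rangle-\langle a,a'\rangle|=|\langle w+g,b'\rangle+\langle a,w'+g'\rangle|\lesssim T\|a\|\|a'\|.
$$
By (3), we also have $D_\ell^2-D_k^2\le6mu\le6kT_1\le6nT_1$.

Define $\Phi_j(X,Y)=\langle K^{(j)},L^{(j)}\rangle-D_j^2$. Summing over rows and applying Cauchy–Schwarz and Lemma A.1, we obtain
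$$
|\Phi_\ell(X,Y)-\Phi_k(X,Y)|\le CT\sqrt{\Phi_k(X,X)\Phi_k(Y,Y)}\tag{5}
$$
with an absolute constant $C$. Put
$$
R=\sqrt{\frac{\Phi_\ell(X,X)\Phi_\ell(Y,Y)}{\Phi_k(X,X)\Phi_k(Y,Y)}}.
$$
Inequality (5) says that $|R\,\mathrm{MKA}_\ell-\mathrm{MKA}_k|\le CT$. Applied to the pairs $(X,X)$ and $(Y,Y)$, it gives $|R-1|\le CT$. Since $|\mathrm{MKA}_\ell|\le1$, the two scores differ by at most $2CT$. ∎

### A.2 The Lower Bound

A *profile* is a sequence of gaps $0=\Delta_1<\Delta_2\le\dots\le\Delta_\ell$. It determines rows $a$ and $b$. A *placement* assigns the ranks $1,\dots,\ell$ to distinct positive integer coordinates, and rank $0$ to coordinate $0$.

The next lemma realizes arbitrary placed profiles by Euclidean data. It uses the standard device of perturbing a regular simplex (see, e.g., Bilu and Linial, 2005).

**Lemma A.4** (Euclidean realization). *If two placed profiles give the vectors $(a,b)$ and $(a',b')$, then*
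$$
\Omega(k,\ell)\ge|\cos(b,b')-\cos(a,a')|.
$$
*The same holds for limits of such vectors.*

*Proof.* The rows depend continuously on the gaps, so we may assume that the gaps increase strictly. For large even $n$, partition the edges of the complete graph on $n$ vertices into perfect matchings $F_1,\dots,F_{n-1}$. Set $\theta_s=\Delta_r$ if rank $r$ is placed at coordinate $s$, and $\theta_s=\Delta_\ell+1$ for unused $s$. Define $d_{ii}=0$ and $d_{ij}=1+\varepsilon\theta_s$ for $\{i,j\}\in F_s$.

At $\varepsilon=0$, the matrix $\frac12(d_{in}^2+d_{jn}^2-d_{ij}^2)_{i,j<n}$ equals $\frac12(I+\mathbf 1\mathbf 1^\top)$. It is therefore positive definite for small $\varepsilon>0$. Vectors $x_1,\dots,x_{n-1}$ with this Gram matrix, together with $x_n=0$, realize the distances $d_{ij}$.

Every point has the gaps $\varepsilon\Delta_r$, and the bandwidth absorbs the factor $\varepsilon$. Construct $Y$ from the second profile using the same matchings. By (2),
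$$
\mathrm{MKA}_k=\frac{\langle a,a'\rangle-D_k^2/n}{\sqrt{(\|a\|^2-D_k^2/n)(\|a'\|^2-D_k^2/n)}},
$$
and likewise at $\ell$. Let $n\to\infty$. The claim about limits follows from continuity of the cosine. ∎

**Lemma A.5** (A profile with shrinking bandwidth). *Fix $\kappa\ge1$. As $k\to\infty$, uniformly in $\ell>k$,*
$$
\Omega(k,\ell)\ge(1-o(1))\left(\frac1{1+\kappa e^{-2\lambda}}-\frac1{1+\kappa}\right).
$$

*Proof.* Let $y=(\ln m)/m$ and $N=\lceil2\kappa/y^2\rceil$. Set $\mu=m-1-Ny$ and $x=\mu/(k-N-1)$. These quantities do not depend on $\ell$, and
$$
Ny^2\to2\kappa,\quad Ny=o(m),\quad\mu\sim m,\quad x\sim m/k,\quad\ln(1/y)\sim\ln m.
$$
Let $a$ consist of two ones, $N$ entries $y$, and $k-N-1$ entries $x$. It is the size-$k$ row of the profile with $\Delta_r=\ln(1/a_r)$ for $r\le k$ and $\Delta_r=\Delta_k$ for $r>k$.

The row $b$ consists of two ones, $N$ entries $y^t$, and $\ell-N-1$ entries $x^t$. The last group has mass
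$$
\mu'=(\ell-N-1)x^t=\mu+u+Ny(1-y^{t-1}).
$$
The first expression shows that $\mu'/\mu\ge2^ux^{t-1}$. Using $\ln(\mu'/\mu)\le\mu'/\mu-1$ and $1-y^{t-1}\le(t-1)\ln(1/y)$, we obtain
$$
(t-1)\Big(\ln\frac1x+\frac{Ny}\mu\ln\frac1y\Big)\ge u\Big(\ln2-\frac1\mu\Big).
$$
The second factor on the left is asymptotic to $m\ln2$, so $t-1\ge(1-o(1))u/m$.

In particular, for large $k$ we have $t>1$ and $(t-1)\ln(1/x)\ge u/\mu$. The latter gives $(\mu+u)x^t\le\mu x$, and therefore $\mu'x^t\le\mu x+Nyx(1-y^{2(t-1)})$. Consequently,
$$
\begin{aligned}
\|a\|^2-\|b\|^2&=Ny^2(1-y^{2(t-1)})+\mu x-\mu'x^t\\
&\ge Ny^2(1-x/y)(1-y^{2(t-1)})\\
&\ge(1-o(1))\,2\kappa(1-e^{-2\lambda})=:\delta.
\end{aligned}
$$
The last step uses $(t-1)\ln(1/y)\ge(1-o(1))\lambda$, together with $1-e^{-\theta s}\ge\theta(1-e^{-s})$ for $\theta\in[0,1]$ and $s\ge0$.

Place two copies of this profile so that they share only ranks $0$ and $1$. Since $\|a\|^2\to2+2\kappa$, Lemma A.4 gives
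$$
\Omega\ge\frac2{\|b\|^2}-\frac2{\|a\|^2}\ge\frac{2\delta}{\|a\|^2(\|a\|^2-\delta)}=(1-o(1))\frac{\kappa(1-e^{-2\lambda})}{(1+\kappa)(1+\kappa e^{-2\lambda})}.
$$
This is the stated bound. ∎

*Proof of the lower bound in Theorem 4.1.* In Steps 1–4, $k$ exceeds a sufficiently large absolute constant.

**Step 1: the term $\lambda$.** Lemma A.5 with $\kappa=1$ gives $\Omega\ge\frac14\tanh\lambda\gtrsim\min\{1,\lambda\}$. This settles the case $u>m$, in which $\lambda\ge1$. In Steps 2–4, we assume $u\le m$.

**Step 2: a test profile.** Fix an integer $1\le q\le m^2$. Let $p$ consist of two ones, $q$ entries $1/(2\sqrt q)$, and $k-q-1$ entries
$$
x=\frac{m-1-\sqrt q/2}{k-q-1}.
$$
For large $k$, we have $1/(k\ln2)\le x\le1/(2m)$. Obtain $p'$ by appending $h$ entries $u/h$. By (3), $p'$ is nonincreasing. The profile $\Delta_r=\ln(1/p'_r)$ has bandwidth one at both sizes, and its rows are $p$ and $p'$. Also $2\le\|p\|^2\le9/4+mx\le3$, so (3) gives
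$$
\|p'\|^2=\|p\|^2+u^2/h\le4,\qquad\|p'\|^2/\|p\|^2\le1+u/4.
$$

Now take any profile with rows $(a,b)$ and any set $J\subseteq\{1,\dots,\ell\}$ of $q$ ranks. Write $a(J)=\sum_{r\in J}a_r$. We compare two placements of the test profile. In the first, it shares only coordinate $0$ with $(a,b)$. In the second, its $q$ entries $1/(2\sqrt q)$ are moved onto $J$. By Lemma A.4, the two resulting changes of the cosine differ by at most $2\Omega$:
$$
2\Omega\ge\frac1{2\sqrt q}\left|\frac{b(J)}{\|b\|\|p'\|}-\frac{a(J)}{\|a\|\|p\|}\right|.
$$
Hence, for every profile and every limit of profiles,
$$
\Omega\ge\frac{b(J)-\sqrt{1+u/4}\,(\|b\|/\|a\|)\,a(J)}{8\sqrt{|J|}\,\|b\|}.\tag{6}
$$

**Step 3: the term $T_2$.** Take $\Delta_r=R^r$ for $r\ge2$ and let $R\to\infty$. Since $a_{r+1}=a_r^R$ for $2\le r<k$, any limit of $a$ has at most one entry strictly between zero and one. The mass constraint then determines the limit, and the same holds for $b$. For $r\ge1$, the limits are
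$$
a_r=\min\{1,(m-r+1)_+\},\qquad b_r=\min\{1,(m+u-r+1)_+\}.\tag{7}
$$
Let $J=\{\lfloor m\rfloor+1,\dots,\lceil m+u\rceil\}$. Then $1\le|J|\le u+2\le m^2$, $a(J)<1$, and $b(J)=a(J)+u$.

We have $\|b\|^2\le3m$ and $\|b\|^2\le\|a\|^2+2u\le(1+u)\|a\|^2$. Since $\sqrt{(1+u/4)(1+u)}\le1+5u/8$, the numerator in (6) is at least $3u/8$. Therefore
$$
\Omega\gtrsim\frac u{\sqrt{(u+2)m}}\gtrsim T_2.
$$

**Step 4: the term $T_1$.** If $\ell>2k$, then $T_1\le m^2/k\lesssim T_2$, and Step 3 applies. Otherwise, take the flat profile $\Delta_r=1$ for $r\ge2$. Then $b_r=(m+u-1)/(\ell-1)\asymp m/k$ for $2\le r\le\ell$, and $\|b\|\lesssim1$. Let $J$ consist of $\min\{h,\lfloor m^2\rfloor\}$ ranks above $k$. Since $a(J)=0$, inequality (6) gives $\Omega\gtrsim\sqrt{|J|}\,m/k\gtrsim T_1$.

**Step 5: bounded $k$.** Only finitely many $k\ge3$ remain, so it suffices to show that $\inf_{\ell>k}\Omega(k,\ell)>0$ for each of them.

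Place two flat profiles so that they share either rank $0$ alone, or exactly ranks $0$ and $\ell$. These two choices give equal cosines at size $k$ and different cosines at size $\ell$. Thus $\Omega(k,\ell)>0$ for every $\ell$. Finally, two copies of (7) sharing only rank $0$ give
$$
\Omega(k,\ell)\ge\frac1{\|a\|^2}-\frac1{\|b\|^2}\ge\frac1{D_k}-\frac1{\log_2\ell},
$$
which stays bounded away from zero as $\ell\to\infty$. ∎

### A.3 The Exact Limit

We write $\circ$ for the entrywise product.

**Lemma A.6** (Cosines under two reweightings). *Let $a,p$ be nonzero nonnegative vectors, and let $f,g$ have all entries in $[1,\kappa]$. Then*
$$
|\cos(f\circ a,g\circ p)-\cos(a,p)|\le\frac{\kappa-1}{\kappa+1}=:\tau.
$$

*Proof.* The reweightings $\kappa/f$ and $\kappa/g$ also have entries in $[1,\kappa]$, and they undo $f$ and $g$ up to scale. It therefore suffices to bound the difference from above. Assume $\kappa>1$ and $\|a\|=\|p\|=1$. Put
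$$
P=\|f\circ a\|,\quad Q=\|g\circ p\|,\quad R=PQ\in[1,\kappa^2],\quad c=\min\{1,R/\kappa\},\quad W=\frac{\kappa^2-R}{(\kappa-c)^2}.
$$
We claim that
$$
xy-R\le W(x-c)(y-c)\qquad\text{for }x,y\in[1,\kappa].\tag{8}
$$
Both sides are affine in each variable, so it suffices to check the corners. At $(\kappa,\kappa)$, equality holds. At $(1,1)$, the left side is nonpositive and the right side is nonnegative. At $(1,\kappa)$ and $(\kappa,1)$, equality holds if $R\le\kappa$; otherwise the left side is negative and the right side is zero.

As in the usual proof of Kantorovich's inequality, $(x-1)(\kappa-x)\ge0$ gives $x\ge(x^2+\kappa)/(\kappa+1)$. Hence $(x-c)^2\le Ax^2-B$ on $[1,\kappa]$, where
$$
A=1-\frac{2c}{\kappa+1},\qquad B=\frac{2c\kappa}{\kappa+1}-c^2,\qquad A\ge B>0.
$$
Apply (8) to $(f_i,g_i)$, multiply by $a_ip_i/R\ge0$, and sum. Cauchy–Schwarz and $P^2+Q^2\ge2R$ then give
$$
\cos(f\circ a,g\circ p)-\cos(a,p)\le\frac WR\sqrt{(AP^2-B)(AQ^2-B)}\le\frac WR(AR-B).
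$$
If $R\le\kappa$, then $R=c\kappa$, $W=\kappa/(\kappa-c)$ and $AR-B=c\tau(\kappa-c)$, so the bound equals $\tau$. If $R>\kappa$, then $c=1$ and $A=B=\tau$, so the bound equals
$$
\tau\,\frac{\kappa^2+1-R-\kappa^2/R}{(\kappa-1)^2}\le\tau.\qquad∎
$$

*Proof of Theorem 4.2.* By passing to subsequences, it suffices to consider $k\to\infty$ with $\lambda\to\lambda_*\in[0,\infty]$, and to show that $\Omega\to\tanh(\lambda_*/2)$.

Suppose first that $\lambda_*=\infty$. Lemma A.5 gives $\liminf\Omega\ge\kappa/(1+\kappa)$ for every $\kappa\ge1$. For large $k$, we have $D_j^2\le j<n$ at $j=k,\ell$, so both scores lie in $[0,1]$. Thus $\Omega\to1$.

Now suppose that $\lambda_*<\infty$, so that $u/m\to0$. Lemma A.5 with $\kappa=e^{\lambda_*}$ gives $\liminf\Omega\ge\tanh(\lambda_*/2)$. For the upper bound, set
$$
\theta=\frac1{m\ln m},\qquad\kappa=\theta^{-c_ku/m}.
$$
Then $\ln\kappa\to\lambda_*$. We define a matrix $K^*$ with the support of $K^{(k)}$, one row $b^*$ at a time.

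- If $t\le1$, put $b^*=a$. Lemma A.3 gives $\|b-b^*\|\le3T_2\|a\|+2m/\sqrt k$.
- If $t>1$, put $b_r^*=\max\{a_r^t,a_r/\kappa\}$ for $r\le k$. By Lemma A.2, $b_r^*=b_r$ whenever $a_r\ge\theta$. At the other ranks $r\le k$, we have $|b_r-b_r^*|\le a_r<\theta$. Hence $\|b-b^*\|^2\le\theta m+4m^2/k$.

In both cases $a/\kappa\le b^*\le a$, and $\|b-b^*\|=o(\|b^*\|)$ uniformly over all rows and datasets. Therefore
$$
K^{(k)}/\kappa\le K^*\le K^{(k)}\ \text{ entrywise},\qquad\|K^{(\ell)}-K^*\|=o(\|K^*\|).
$$
Construct $L^*$ in the same way.

Centering is also negligible. For $j=k,\ell$, Lemma A.1 gives
$$
\|K^{(j)}-K^{(j)}H\|^2=D_j^2\le\frac{D_j^2}{2j}\|K^{(j)}\|^2=o(\|K^{(j)}\|^2),
$$
and the same holds for $L^{(j)}$. Applying Lemma A.6 to the matrices, viewed as vectors, we conclude that
$$
|\mathrm{MKA}_\ell-\mathrm{MKA}_k|\le|\cos(K^*,L^*)-\cos(K^{(k)},L^{(k)})|+o(1)\le\frac{\kappa-1}{\kappa+1}+o(1).
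$$
The right side tends to $\tanh(\lambda_*/2)$. ∎

### A.4 The Manifold Case

*Proof of Theorem 4.4.* We first study one row. Condition on $z_1=z$, which is almost surely an interior point. Choose a chart centered at $z$ and scaled so that the density at the origin is one.

For $j\ge2$, let $\xi_j=\|x_j-x_1\|/\det(J^\top J)^{1/(2d)}$, and define $\zeta_j$ analogously for $Y$. This rescaling does not change the kernel rows. At chart coordinate $v$, the two rescaled distances are $|v|_\varphi+o(\|v\|)$ and $|v|_\psi+o(\|v\|)$. Inside a small chart ball, both are at least a positive multiple of $\|v\|$. Outside it, both are bounded away from zero, by compactness and injectivity.

**Step 1: kernel sums.** Put $I_d=\int_{\mathbb R^d}e^{-\|v\|}dv$ and $\varepsilon(\mu)=(\mu/((n-1)I_d))^{1/d}$. For fixed $\alpha,\beta\ge0$, not both zero, define
$$
S_{\alpha,\beta}(\mu)=\sum_{j\ge2}e^{-(\alpha\xi_j+\beta\zeta_j)/\varepsilon(\mu)},\qquad\Gamma_{\alpha,\beta}=\frac1{I_d}\int_{\mathbb R^d}e^{-\alpha|v|_\varphi-\beta|v|_\psi}dv.
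$$
Then $\Gamma_{\alpha,0}=\Gamma_{0,\alpha}=\alpha^{-d}$ and $\Gamma_{1,1}=2^{-d}\gamma(z)$.

Let $\mathcal I_n=[\frac12\log_2k_n,\,2\log_2n]$. On this interval, $\varepsilon(\mu)\to0$ uniformly. Rescaling the chart by $\varepsilon(\mu)$ and applying dominated convergence gives $\mathbb ES_{\alpha,\beta}(\mu)=\mu(\Gamma_{\alpha,\beta}+o(1))$ uniformly on $\mathcal I_n$. Here the exterior of the chart ball contributes $\mathcal O(\mu\varepsilon^{-d}e^{-c/\varepsilon})=o(\mu)$ for some $c>0$.

The summands are independent and lie in $[0,1]$, so the variance is at most the mean. Fix $\delta>0$, and take a geometric grid in $\mathcal I_n$ with ratio $1+\delta$, together with the endpoints. By Chebyshev's inequality, the probability of a deviation larger than $\delta\mu$ at some grid point is $\mathcal O_\delta(\sum_\mu1/\mu)=\mathcal O_\delta(1/\log k_n)$. Since $S_{\alpha,\beta}$ is increasing in $\mu$ and $\delta$ is arbitrary,
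$$
\sup_{\mu\in\mathcal I_n}\big|S_{\alpha,\beta}(\mu)/\mu-\Gamma_{\alpha,\beta}\big|\to0\qquad\text{in probability.}\tag{9}
$$

**Step 2: the shift and the truncation.** All following estimates are uniform over $k_n\le k\le n-1$ and $\mu\in[m/2,2m]$, where $m=\log_2k$.

The density is positive at $z$, so $\min_j\xi_j=\mathcal O_P(n^{-1/d})$. Hence $\min_j\xi_j/\varepsilon(\mu)=o_P(1)$. Let $w_1\ge w_2\ge\cdots$ be the numbers $e^{-\xi_j/\varepsilon(\mu)}$ in decreasing order. For $r>k$, we have $w_r\le S_{1,0}(\mu)/k$. By (9),
$$
\sum_{r>k}w_r\le\sqrt{S_{1,0}(\mu)/k}\;S_{1/2,0}(\mu)=\mathcal O_P(m^{3/2}k^{-1/2})=o_P(1).\tag{10}
$$
The same estimates hold for $Y$.

**Step 3: the bandwidths.** By (9) and Step 2, the off-diagonal row mass at size $k$ and bandwidth $\varepsilon(\mu)$ is $(1+o_P(1))\mu$. This mass increases with the bandwidth, and its prescribed value is $m$. Fix $\delta\in(0,1/2)$. With probability tending to one, both rescaled bandwidths therefore lie between $\varepsilon((1-\delta)m)$ and $\varepsilon((1+\delta)m)$, simultaneously for all $k$.

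Each weight is nondecreasing in its bandwidth. On this event, Step 2 gives
$$
S_{1,1}((1-\delta)m)-o_P(1)\le\langle K^{(k)}_{1:},L^{(k)}_{1:}\rangle\le1+(1+o_P(1))S_{1,1}((1+\delta)m).
$$
Define
$$
V_i=\max_{k_n\le k\le n-1}\left|\frac{\langle K^{(k)}_{i:},L^{(k)}_{i:}\rangle}{\log_2k}-2^{-d}\gamma(z_i)\right|.
$$
Since $\delta$ is arbitrary, (9) shows that $V_1\to0$ in probability, conditionally on $z_1$.

**Step 4: averaging over rows.** A row inner product lies in $[0,D_k]$, so $V_i\le2$. Dominated convergence gives $\mathbb EV_1\to0$. The $V_i$ are identically distributed, so $n^{-1}\sum_iV_i\to0$ in probability. By the law of large numbers for $\gamma(z_i)$,
$$
\max_{k_n\le k\le n-1}\left|\frac{\langle K^{(k)},L^{(k)}\rangle}{n\log_2k}-2^{-d}\,\mathbb E\gamma(z_1)\right|\to0\qquad\text{in probability.}
$$
Applying this to the pairs $(\varphi,\varphi)$ and $(\psi,\psi)$ shows that $\|K^{(k)}\|^2/(n\log_2k)$ and $\|L^{(k)}\|^2/(n\log_2k)$ tend to $2^{-d}$ in the same uniform sense. Finally, $D_k^2/(n\log_2k)\to0$ uniformly in $k$. Substituting these limits into (2) proves the theorem. ∎
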